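# The Exact Convergence Exponent of Federated Learning with Partial Real and Imaginary Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies federated learning (FL) of a complex-valued model when each user uploads the real and imaginary parts of its update only in random rounds. Yu, Liu, and Chen proved convergence to an error floor, provided that more than seven eighths of the parts are uploaded on average. Under their assumptions on the losses, we find the best possible convergence exponent when each part is uploaded with probability at least $p>0$. For condition number $\kappa$ and an unrestricted number of users, the minimax error after $T$ rounds is
$$T^{O(1)}\exp\Big(-\sqrt{8T\,\ln\tfrac1{1-p}\,\ln\tfrac1{1-1/\sqrt\kappa}}\Big).$$
Thus the floor can be removed, but no algorithm converges linearly at a rate independent of the number of users. For at most $U$ users, we determine the exponent up to a factor $1+o(1)$ as $T,U\to\infty$, including its transition to a linear rate. The upper bound changes only the server. The lower bound splits a hard convex function into secret shares, and it covers randomized algorithms. Local updates can increase the exponent by a factor of at most $\sqrt2$.

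## I. Introduction

Complex-valued neural networks process channel state information in its native form, and FL lets users train them without disclosing their data. To shorten the uplink, Yu, Liu, and Chen [1] allow a user to send only the real or the imaginary part of its model. Following [2], they consider a $Z$-smooth, $\mu$-strongly convex global loss $J$ whose local gradients obey a growth condition with constants $\zeta_1,\zeta_2$. Their main theorem, in the form reached in its proof, is
$$\mathbb E[J(g_{t+1})-J(\bar g)]\le A^t\,\mathbb E[J(g_1)-J(\bar g)]+\frac{1-A^t}{1-A}\,\frac{2\zeta_1E}{ZN},\qquad A=1-\frac\mu Z+\frac{4\mu\zeta_2E}{NZ}.\tag{1}$$
Here $\bar g$ is the minimizer, $N$ is the number of samples, and $E$ is the expected number of missing parts, weighted by batch size.

This bound has two limitations. First, it does not tend to zero when $\zeta_1E>0$. Second, $\zeta_2\ge1$ always holds, so $A<1$ requires $E<N/4$. If every user sends exactly one of its two parts, then $E=N$ and (1) diverges.

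Many works have studied missing updates. If the upload probabilities are known, unbiased reweighting and decreasing steps give an error of order $1/T$ [3]. The authors in [4] showed that a floor is unavoidable when an adversary silences users. In [5], missing updates are replaced by stored ones. Exact linear convergence under partial participation was proved in [6]–[8], with acceleration in [7]. However, the rates in [5]–[8] depend on the smoothness of the *local* losses, about which [1] assumes nothing. Tight time complexities for stochastic optimization with prescribed worker speeds were obtained in [9].

The closest upper bounds come from inexact gradient methods. Under the same kind of growth condition, Friedlander and Schmidt [10] showed that a geometrically shrinking fraction of omitted data gives linear convergence per update. Accelerated methods also tolerate geometrically shrinking errors [11]. Combined with waiting for uploads, these ideas already lead to bounds of the form $e^{-c\sqrt T}$. With exact gradients, the optimal factor per update is $(1-\sqrt{\mu/Z})^2$. It is attained by the triple momentum method [12] and was proved optimal by Drori and Taylor [13]. To our knowledge, it was not known whether the time spent waiting is necessary, or what the optimal exponent per *round* is.

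This paper answers both questions. The contributions are as follows.

- We give a server rule that removes the floor in (1) for every $p>0$. It does not need to know $p$, and it allows uploads that are correlated across users and depend on the past.
- We prove a matching lower bound for all randomized algorithms, which holds even for independent uploads. This is the main new argument.
- We obtain the leading constant of the minimax exponent. The rate changes from root-exponential to linear when $T$ is of order $\ln^2U$. Beyond that point, the $\ln U$ delay caused by the slowest users cannot be avoided.
- We extend the lower bound to local updates with unrestricted messages, at the cost of a factor $\sqrt2$ in the exponent.

Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

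### A. Transmission Model

A server and at most $U$ users train a model $g\in\mathbb C^d$, starting from $g_0=0$. User $u$ has a batch $\mathcal B_u$, an average loss $J_u$, and a weight $w_u=|\mathcal B_u|/N$, where $N=\sum_u|\mathcal B_u|$. The global loss is $J=\sum_uw_uJ_u$. As in the proof of (1), it is the same function in every round.

A real-valued holomorphic function is constant, so we read the differentiability assumption of [1] in the real sense. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $\langle a,b\rangle=\Re(a^Hb)$ and $\nabla=2\,\partial/\partial g^*$.

In round $t$, the server broadcasts a model $y$. It receives $\Re\nabla J_u(y)$ if $r_u^t=1$, and $\Im\nabla J_u(y)$ if $m_u^t=1$. Since the server knows $y$, this is equivalent to receiving the same parts of the local model after one gradient step, which is the case analyzed in [1].

### B. Problem Formulation

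An *algorithm* is any measurable, possibly randomized, rule that chooses the broadcasts and the output $\hat g_T$ from what the server has received. It may know $T$, $d$, the weights, and all constants in the assumptions of Section IV-A. We wish to determine
$$\mathcal E(T,U,L)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[J(\hat g_T)-J(\bar g)].\tag{2}$$
The supremum is over all dimensions, batch sizes, losses, and upload processes that satisfy those assumptions with at most $U$ users. The parameter $L$ is an optional bound on local smoothness, and the setting of [1] is $L=\infty$. We write $U=\infty$ when any finite number of users is allowed.

We also consider *$K$-local algorithms*, for which we take $m_u^t=r_u^t$. In each round, the server broadcasts an arbitrary message. Every user then evaluates its loss and gradient at up to $K$ adaptively chosen points. A user with $r_u^t=1$ may send an arbitrary message. Memory is unrestricted.

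Throughout,
$$\kappa=\frac Z\mu,\qquad s=\kappa^{-1/2},\qquad \rho=1-s,\qquad \ell=\ln\frac1\rho,\qquad \lambda=\ln\frac1{1-p}.$$
The letter $C$ denotes positive constants that depend only on $\mu,Z,\zeta_1,\zeta_2,p$ and the initial gap bound $\Delta$. Its value may change from line to line.

## III. Proposed Algorithm

### A. Components of the Server Rule

Training proceeds in stages. During stage $k$, the server repeats the same broadcast $y_k$. For each user $u$ and each part $\chi\in\{\Re,\Im\}$, it keeps an estimate $c_{u,\chi}$ of $\chi\nabla J_u(y_k)$ and a bound $B_{u,\chi}$ on the error of that estimate. The stage ends once the weighted sum of these bounds is small enough.

The shrinking tolerance follows [10], and the reuse of stored gradients follows [5], [14]. The update is the triple momentum method [12] in the form given in [15].

Fix $\gamma\in(0,1)$ and define
$$\bar\rho=\rho+\gamma s,\qquad R_k=\sqrt{2\Delta/\mu}\;\bar\rho^{\,k},\qquad \varepsilon_k=\frac{\gamma\mu R_k}2,\qquad G_k=\sqrt{\zeta_1+4\zeta_2Z^2R_{k-1}^2}.$$

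### B. Training Procedure

**Algorithm 1.** Set $y_0=z_0=g_0$. For $k=0,1,\dots$:

1. For every pair $(u,\chi)$, check whether $k\ge1$, $L<\infty$, and $B_{u,\chi}+L\|y_k-y_{k-1}\|\le G_k$. If so, add $L\|y_k-y_{k-1}\|$ to $B_{u,\chi}$. Otherwise set $c_{u,\chi}=0$ and $B_{u,\chi}=G_k$.
2. Broadcast $y_k$. Store each received part in $c_{u,\chi}$ and set its bound to zero. Repeat this round until $\sum_{u,\chi}w_uB_{u,\chi}\le\varepsilon_k$.
3. With $d_k=\sum_uw_u(c_{u,\Re}+ic_{u,\Im})$, set
$$g_{k+1}=y_k-\frac{d_k}Z,\qquad z_{k+1}=\rho z_k+s\Big(y_k-\frac{d_k}\mu\Big),\qquad y_{k+1}=\frac{\rho g_{k+1}+2sz_{k+1}}{1+s}.\tag{3}$$

After $T$ rounds, the output $\hat g_T$ is the latest $g_k$.

## IV. Convergence Analysis

### A. Convergence of the Proposed Algorithm

The first two assumptions are those of [1], with a name given to the initial gap.

**Assumption 1.** Each $J_u$ is differentiable. The loss $J$ is $\mu$-strongly convex, $\nabla J$ is $Z$-Lipschitz with $Z>\mu>0$, and $J(g_0)-J(\bar g)\le\Delta$.

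**Assumption 2.** For all $u$, $g$, and $\chi\in\{\Re,\Im\}$, we have $\|\chi\nabla J_u(g)\|^2\le\zeta_1+\zeta_2\|\nabla J(g)\|^2$.

**Assumption 3.** Conditionally on everything that precedes the uploads of round $t$, each event $\{r_u^t=1\}$ and each event $\{m_u^t=1\}$ has probability at least $p\in(0,1)$.

**Assumption 4.** Each $\nabla J_u$ is $L$-Lipschitz, where $L\in[Z,\infty]$. For $L=\infty$ this assumption is void.

By Assumption 1, $\nabla J$ is onto, so it takes arbitrarily large real values. Averaging Assumption 2 at such points shows that $\zeta_2\ge1$.

For $V\in[2,\infty]$, define
$$\Phi(T,V)=\min_{0<x\le\ln V}\Big(x+\frac{2\lambda\ell T}x\Big)=\begin{cases}\sqrt{8\lambda\ell T},&2\lambda\ell T\le\ln^2V,\\[1mm] \dfrac{2\lambda\ell T}{\ln V}+\ln V,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let*
$$\Gamma_k=\min\Big\{2U,\ \frac{2G_k}{\varepsilon_k},\ \frac{17L}{\gamma\mu\bar\rho^2}\Big\},$$
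*with the last entry omitted for $k=0$. Algorithm 1 has the following properties.*

*(a) For every integer $n\ge0$,*
$$T\ge n+\frac1\lambda\sum_{k<n}\ln\frac{4\Gamma_k}{\bar\rho^4}\quad\Longrightarrow\quad\mathbb E[J(\hat g_T)-J(\bar g)]\le14\Delta\,\bar\rho^{\,2n-4}.\tag{5}$$

*(b) Let $T,U\ge2$, $\gamma=1/T$, and $V=\min\{U,TL/Z\}$. Then*
$$\ln\mathbb E[J(\hat g_T)-J(\bar g)]\le-\Phi(T,V)+C\Big(\ln T+\frac{\Phi(T,V)}{\ln V}\Big).$$

*Proof.* See Appendix A. ∎

To read (5) as a round complexity, take $\gamma=1/2$ and $\epsilon\le\Delta/2$. Let $n$ be the least integer with $14\Delta\bar\rho^{2n-4}\le\epsilon$. Then $\mu R_k^2>\epsilon/112$ for $k<n$. Hence the expected error is at most $\epsilon$ after
$$O\bigg(\sqrt\kappa\,\ln\frac\Delta\epsilon\,\bigg[1+\frac1\lambda\ln\Big(2\min\Big\{U,\ \kappa\sqrt{\zeta_2}+\sqrt{\tfrac{\zeta_1}{\mu\epsilon}}\Big\}\Big)\bigg]\bigg)$$
rounds, with an absolute constant. In contrast with (1), there is no floor, $\kappa$ is replaced by $\sqrt\kappa$, and $\zeta_2$ places no restriction on $p$. For example, $p=1/2$ covers users who send exactly one part, chosen by a fair coin.

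*Remark.* Unlike Theorem 1, the bound (1) allows parts that are never sent. The elementary argument of [10] covers that case. Suppose the uploads are i.i.d. across rounds. Hold each model for $q$ rounds, replace missing parts by zero, and take a gradient step of size $1/Z$. Let $\delta_\Re,\delta_\Im$ be the total missing weights, and put $\nu_q=\mathbb E[\delta_\Re^2+\delta_\Im^2]\le E/N$. If $\zeta_2\nu_q\le1$, then Assumption 2, the descent inequality, and $\|\nabla J\|^2\ge2\mu(J-J(\bar g))$ give
$$\mathbb E[J(g_{k+1})-J(\bar g)]\le\Big(1-\frac{1-\zeta_2\nu_q}\kappa\Big)\mathbb E[J(g_k)-J(\bar g)]+\frac{\zeta_1\nu_q}{2Z}.$$
For $q=1$, this implies (1) with $E$ replaced by $E/4$.

### B. Optimality of the Convergence Exponent

We next show that Theorem 1(b) cannot be improved to leading order.

**Theorem 2.** *Let $\zeta_1>0$, $\zeta_2>1$, $T\ge2$, and $V\in\{2,3,\dots,\infty\}$. Suppose that the $r_u^t$ are i.i.d. Bernoulli$(p)$, and that all upload indicators are independent of the losses and of the algorithm's random seeds.*

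*(a) For every algorithm, there are at most $V$ users, with losses satisfying Assumptions 1, 2, and 4 for some $L\le CT^6VZ$, such that*
$$\ln\mathbb E[J(\hat g_T)-J(\bar g)]\ge-\Phi(T,V)-C\Big(\ln T+\frac{\Phi(T,V)}{\ln V}\Big).$$

*(b) For every $K$-local algorithm, there are at most $V$ users, with losses satisfying Assumptions 1 and 2, such that*
$$\ln\mathbb E[J(\hat g_T)-J(\bar g)]\ge-2\Phi(T/2,V)-C\Big(\ln(KT)+\frac{\Phi(T,V)}{\ln V}\Big).$$

*Proof.* See Appendix B. ∎

Substituting $x/\sqrt2$ for $x$ in (4) gives $2\Phi(T/2,V)\le\sqrt2\,\Phi(T,V)$. So, if $\ln K=o(\sqrt T)$, local updates and unrestricted messages gain at most a factor $\sqrt2$ in the leading exponent.

The two theorems combine into the main result.

**Theorem 3.** *Let $\zeta_1>0$ and $\zeta_2>1$. For all $T\ge2$ and $U\in\{2,3,\dots,\infty\}$,*
$$\big|\ln\mathcal E(T,U,\infty)+\Phi(T,U)\big|\le C\Big(\ln T+\frac{\Phi(T,U)}{\ln U}\Big).\tag{6}$$
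*In particular, if $\ln U\ge\sqrt{2\lambda\ell T}$, then*
$$T^{-C}e^{-\sqrt{8\lambda\ell T}}\le\mathcal E(T,U,\infty)\le T^{C}e^{-\sqrt{8\lambda\ell T}}.\tag{7}$$
*More generally, if $T,U\to\infty$ and $\ln L/\ln T\to\infty$, then*
$$-\ln\mathcal E(T,U,L)=(1+o(1))\,\Phi\big(T,\min\{U,L/Z\}\big).\tag{8}$$

*Proof.* The uploads in Theorem 2 satisfy Assumption 3 when $m_u^t=r_u^t$. Theorems 1(b) and 2(a) with $V=U$ therefore give (6). In the range of (7), we have $\Phi/\ln U\le2$.

For (8), apply the two theorems with $V=\min\{U,TL/Z\}$ and $V=\min\{U,\lfloor L/(CT^6Z)\rfloor\}$, respectively. Both choices satisfy $\ln V=(1+o(1))\ln\min\{U,L/Z\}$. By (4),
$$\Phi(T,V')\le\Phi(T,V)\le\frac{\ln V'}{\ln V}\,\Phi(T,V')\qquad\text{for }V\le V'<\infty.$$
The remainders are negligible because $V\to\infty$ and $\Phi\ge\sqrt{8\lambda\ell T}$. ∎

By (7), an unrestricted population needs $(1+o(1))\ln^2(1/\epsilon)/(8\lambda\ell)$ rounds to reach error $\epsilon$. For small $p$ and large $\kappa$, the coefficient is close to $\sqrt\kappa/(8p)$. When $U$ is large and $T\gg\ln^2U$, the exponent per round is $(1+o(1))\,2\lambda\ell/\ln U$.

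Theorem 2(a) also allows $m_u^t=1-r_u^t$. Hence (6)–(8), with $\lambda=\ln2$, hold for the specific scheme in which each user sends one part chosen by a fair coin.

### C. Implementation and Complexity

Users perform the same operations as in [1]. The server needs $O(Ud)$ arithmetic operations per round. When $L=\infty$, it stores only a running sum and a record of the parts received in the current stage, so its memory is $O(d+U)$. When $L<\infty$, its memory is $O(Ud)$.

## V. Conclusion

We have replaced the error floor of [1] by a vanishing bound, and have shown that the exponent of this bound is asymptotically optimal, including its constant. The sharpness is asymptotic for fixed $\kappa$ and $p$. The hard instances use unequal batch sizes, nonconvex local losses, and a dimension that grows with $T$, all of which the assumptions of [1] permit. As in [1], strong convexity of the global loss is an idealization for neural networks. The exact constant for local algorithms remains open.

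## Appendix

Dividing the losses by $\mu$, and rescaling the constants accordingly, we take $\mu=1$ and $Z=\kappa$. Put $M=\kappa-1$, so that $s^2M=1-s^2$.

### A. Proof of Theorem 1

We first bound the error after $n$ stages, for any upload pattern. The potential is that of the exact triple momentum method [15], with a shift that absorbs the errors. Relative errors in this method were studied in [16].

**Lemma 1.** *For every completed stage $k$,*
$$\|d_k-\nabla J(y_k)\|\le\varepsilon_k,\qquad\|y_{k+1}-\bar g\|\le2R_k,\qquad J(g_{k+1})-J(\bar g)\le7\Delta\bar\rho^{\,2k-2}.$$

*Proof.* Translate so that $\bar g=0$ and $J(\bar g)=0$. The function $h=J-\frac12\|\cdot\|^2$ is convex and $M$-smooth. By [17, Thm. 2.1.5],
$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac1{2M}\|\nabla h(y')-\nabla h(y)\|^2.$$
Put
$$a_k=\nabla h(y_k),\qquad b_k=y_k-\frac{a_k}M,\qquad\psi_k=h(y_k)-\frac{\|a_k\|^2}{2M}.$$
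Taking $(y,y')=(0,y_k)$, $(y_k,0)$, and $(y_k,y_{k-1})$ gives
$$0\le\psi_k\le\langle a_k,b_k\rangle,\qquad\psi_k-\psi_{k-1}\le\langle a_k,b_k-b_{k-1}\rangle.\tag{9}$$
In particular, $\|b_k\|\le\|y_k\|$.

Let $e_k=d_k-\nabla J(y_k)$, $e_{-1}=0$, and $\tilde z_k=z_k-\frac{\rho s}2e_{k-1}$. Then (3) becomes
$$y_{k+1}=\rho^2b_k+\frac{2s}{1+s}\tilde z_{k+1},\qquad\tilde z_{k+1}=\rho\tilde z_k-sa_k+o_k,\tag{10}$$
where $o_k=\frac{\rho^2s}2e_{k-1}-s(1+\frac\rho2)e_k$. Define $W_k\ge0$ by
$$W_k^2=(1-s^2)\psi_k+\|\rho\tilde z_k-sa_k\|^2.$$
For $k\ge1$, (9) and (10) give
$$(1-s^2)(\psi_k-\rho^2\psi_{k-1})\le(1-s^2)\langle a_k,b_k-\rho^2b_{k-1}\rangle=2s\rho\langle a_k,\tilde z_k\rangle-s^2\|a_k\|^2.$$
Thus $W_k^2\le\rho^2[(1-s^2)\psi_{k-1}+\|\tilde z_k\|^2]$. By the triangle inequality,
$$W_{k+1}\le\rho(W_k+\|o_k\|).\tag{11}$$
At the start, $\langle a_0,y_0\rangle\ge0$ and $\|a_0\|^2\le2Mh(y_0)$. Therefore
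$$W_0^2\le(1-s^2)h(y_0)+\tfrac{s^2}2\|a_0\|^2+\|y_0\|^2\le2J(y_0)\le R_0^2.$$

We now show by induction that
$$W_k\le R_k,\qquad\|y_k\|\le2R_{k-1},\qquad\psi_k\le R_{k-1}^2.\tag{12}$$
These hold for $k=0$. Suppose that they hold up to $k$.

For $j\le k$, Assumption 2 bounds every part of every local gradient at $y_j$ by $G_j$. Together with Assumption 4, this shows that each $B_{u,\chi}$ is a valid error bound through stage $k$. Hence $\|e_j\|\le\varepsilon_j$ for $j\le k$.

Since $\rho\varepsilon_{k-1}\le\varepsilon_k$, we get $\|o_k\|\le2s\varepsilon_k=\gamma sR_k$. By (11),
$$W_{k+1}\le\rho(1+\gamma s)R_k\le R_{k+1},\qquad\psi_{k+1}\le\frac{\rho^2(1+s)^2}{1-s^2}R_k^2\le R_k^2.$$
Also $\|\tilde z_{k+1}\|\le(1+s)R_k$, so (10) gives $\|y_{k+1}\|\le2\rho^2R_{k-1}+2sR_k\le2R_k$. This proves (12).

Finally, the descent inequality and $\nabla J(y_k)=y_k+a_k$ give
$$J(g_{k+1})\le J(y_k)-\tfrac{s^2}2\|y_k+a_k\|^2+\tfrac{s^2}2\|e_k\|^2=\psi_k+\tfrac{1-s^2}2\|b_k\|^2+\tfrac{s^2}2\|e_k\|^2.$$
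This is at most $(1+2+\frac18)R_{k-1}^2\le7\Delta\bar\rho^{2k-2}$. ∎

*Proof of part (a).* Let $\tau_k$ be the length of stage $k$, and condition on the history at its start. Fix an integer $j\ge1$ and a pair $(u,\chi)$. By Assumption 3, the probability that $\tau_k>j$ and that this pair is missed in the first $j$ rounds is at most $e^{-\lambda j}$.

Let $S_k$ be the value of $\sum w_uB_{u,\chi}$ after step 1. If $\tau_k>j$, then after $j$ rounds some pair is still missing, and the missing pairs contribute more than $\varepsilon_k$ to this sum. The union bound and Markov's inequality give
$$\Pr(\tau_k>j)\le\min\{2U,S_k/\varepsilon_k\}\,e^{-\lambda j}.$$
We have $S_k\le2G_k$. For $k\ge1$, (12) also gives
$$S_k\le\varepsilon_{k-1}+8LR_{k-2}\le\frac{17L}{\gamma\bar\rho^2}\,\varepsilon_k.$$
Hence $\Pr(\tau_k>j)\le\Gamma_ke^{-\lambda j}$.

Let $X_k=\lambda(\tau_k-1)-\ln\Gamma_k$. Since $\Gamma_k\ge1$, we have $\Pr(X_k>x)\le e^{-x}$ for $x>0$. So the conditional mean of $e^{X_k/2}$ is at most $2$. Under the condition in (5),
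$$\Pr\Big(\sum_{k<n}\tau_k>T\Big)\le\Pr\Big(\sum_{k<n}X_k>n\ln\frac4{\bar\rho^4}\Big)\le2^n\Big(\frac{\bar\rho^2}2\Big)^n=\bar\rho^{\,2n}.$$
By Lemma 1, the error is always at most $7\Delta\bar\rho^{-4}$. It is at most $7\Delta\bar\rho^{2n-4}$ once $n$ stages are complete. This proves (5). ∎

*Proof of part (b).* Let $\Psi(x)=\int_0^x\min\{y,\ln V\}\,dy$. Let $\Lambda$ solve $\Psi(\Lambda)=\lambda\ell T$, and put $\Lambda_0=\min\{\Lambda,\ln V\}$. Direct calculation gives
$$2\Lambda=\Phi(T,V),\qquad\Lambda/\Lambda_0\le1+\Lambda/\ln V,\qquad\Lambda\Lambda_0/2\le\Psi(\Lambda)\le\Lambda\Lambda_0.\tag{13}$$

For $\gamma=1/T$, we have $\Gamma_k\le C\min\{V,T\rho^{-k}\}$. This includes $k=0$, because $TL/Z\ge T$. So there is a constant $C_0$ with
$$\lambda+\ln(4\Gamma_k/\bar\rho^4)\le C_0+\min\{\ln V,\ k\ell+\ln T\}.$$
The condition in (5) therefore holds whenever
$$C_0n\ell+\Psi(n\ell+\ln T)\le\Psi(\Lambda).$$

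Put $\delta=2C_0\Lambda/\Lambda_0$ and $n=\max\{0,\lfloor(\Lambda-\delta-\ln T)/\ell\rfloor\}$. If $n=0$, the condition in (5) is trivial. Otherwise, convexity and (13) give
$$\Psi(\Lambda-\delta)\le(1-\delta/\Lambda)\Psi(\Lambda)\le\Psi(\Lambda)-C_0\Lambda,$$
so the condition again holds. In particular $n\le T$, and hence
$$\bar\rho^{\,2n}=\rho^{2n}\Big(1+\frac s{\rho T}\Big)^{2n}\le Ce^{-2n\ell}.$$
Since $n\ell\ge\Lambda-\delta-\ln T-\ell$, the claim follows from (5) and (13). ∎

### B. Proof of Theorem 2

The minimizer will be determined by $n$ hidden keys, which must be found in order. Key $k$ changes the gradient by only $O(\rho^k)$. It can therefore be shared among about $\rho^{-k}$ users without violating Assumption 2, and the server must hear from almost all of them.

The chain is a variant of the one in [13], confined to a product of simplices so that it withstands arbitrary queries. Comparison with a truncated execution is a standard device [18]. The shares are additive masks, as in secure aggregation [19].

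We prove both parts together. Put $\alpha=1$ and $K=1$ for part (a), and $\alpha=1/2$ for part (b). Let
$$U_k=\min\{V,\lceil2\rho^{-\alpha k}\rceil\}.$$

#### 1) The number of keys

Set $t_0=0$. Let $t_k$ be the first $t>t_{k-1}$ such that at most one of the users $1,\dots,U_k$ has had no round with $r_u=1$ in $(t_{k-1},t]$. We call $(t_{k-1},t_k]$ *window $k$*.

**Lemma 2.** *There is an integer $1\le n\le T+1$ such that $\Pr(t_n>T)\ge3/4$ and*
$$2n\ell\le\frac{\Phi(\alpha T,V)}\alpha+C\Big(1+\frac{\Phi(T,V)}{\ln V}\Big).$$

*Proof.* Split the first $U_k$ users into two sets, each of size at least $U_k/3$. When window $k$ ends, every user in one of these sets has been heard. Since $t_{k-1}$ is a stopping time,
$$\Pr(t_k-t_{k-1}\le x)\le2\exp(-U_ke^{-\lambda x}/3)\le6e^{\lambda x}/U_k.$$
The positive part of $\ln(U_k/6)-\lambda(t_k-t_{k-1})$ thus has mean at most $1$. By Markov's inequality, with probability at least $3/4$,
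$$\lambda t_n\ge\sum_{k\le n}\ln U_k-6n.$$
Since $\ln U_k\ge\min\{\ln V,\alpha\ell k\}$, this implies
$$\alpha\lambda\ell\,t_n\ge\Psi(\alpha\ell n)-6\alpha\ell n.\tag{14}$$

Now let $\Lambda$ solve $\Psi(\Lambda)=\alpha\lambda\ell T$, and put $\Lambda_0=\min\{\Lambda,\ln V\}$. Then (13) holds with $\alpha T$ in place of $T$. Note that $t_{T+1}>T$ always holds.

If $\Lambda_0<12$, take $n=T+1$. Then
$$\alpha\ell n\le\ell+\Lambda\Lambda_0/\lambda\le\ell+144\Lambda/(\lambda\Lambda_0).$$

If $\Lambda_0\ge12$, let $n'$ be the least integer with $\delta:=\alpha\ell n'-\Lambda>12\Lambda/\Lambda_0$. By convexity,
$$\Psi(\Lambda+\delta)-6(\Lambda+\delta)\ge\Psi(\Lambda)+\Lambda_0\delta/2-6\Lambda>\Psi(\Lambda).$$
So (14) gives $\Pr(t_{n'}>T)\ge3/4$. Take $n=\min\{n',T+1\}$.

In both cases $\alpha\ell n\le\Lambda+C\Lambda/\Lambda_0$, and (13) completes the proof. ∎

#### 2) The global loss

Fix this $n$. Put $Q_k=T$ for part (a), and $Q_k=KTU_{k+1}$ for part (b). Then $Q_k$ bounds the number of distinct points evaluated by the users $1,\dots,U_{k+1}$. For a scale $\theta>0$ to be chosen later, set
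$$\eta=\frac\rho{2n},\qquad\omega=\sqrt{\rho^2-\rho\eta},\qquad\theta_k=\theta\omega^k,\qquad D_k=\Big\lceil\frac{8nQ_k}\eta\Big\rceil,\qquad c=\frac1{1-s^2}\Big(\frac1s-\frac1{1-\omega^2}\Big).$$
Since $1-\rho^2=s(2-s)$, and by Bernoulli's inequality,
$$c(1-\omega^2)=\frac1{1+s}+\frac{\rho\eta}{s(1-s^2)}>0,\qquad\omega^{2n}\ge\frac{\rho^{2n}}2.\tag{15}$$

Write $x=\Re g=(x^{(1)},\dots,x^{(n)})$ with $x^{(k)}\in\mathbb R^{D_k}$. Let $\mathbf 1_i$ denote the $i$th basis vector of a block. Define
$$\mathcal C_k=\Big\{b\in\mathbb R_{\ge0}^{D_k}:\sum_ib_i\le\frac{\theta_k}{1-s^2}\Big\},\qquad\mathcal C=\prod_k\mathcal C_k,$$
and let $\Pi_k$ be the Euclidean projection onto $\mathcal C_k$. The set
$$\mathcal S_k(x)=\Big\{i:(\Pi_kx^{(k)})_i\ge\frac{\eta\theta_k}{1-s^2}\Big\}$$
has at most $1/\eta$ elements.

Given keys $v_k\in\{1,\dots,D_k\}$, write $b[k]=b^{(k)}_{v_k}$. Put $\beta_k=\theta_k/s$ for $k<n$, and $\beta_n=\theta_n$. Define
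$$\varphi_k(b)=c\theta_k^2-\sum_{j<k}\theta_jb[j]-\beta_kb[k],\qquad f_k=\max_{1\le j\le k}\varphi_j,\qquad f_0=0,$$
$$F_k(x)=\tfrac12\|x\|^2+\min_{b\in\mathcal C}\Big\{f_k(b)+\tfrac M2\|x-b\|^2\Big\}.\tag{16}$$
The second term is a Moreau envelope. Hence $F_k$ is $1$-strongly convex and $\kappa$-smooth, and $\nabla F_k(x)=x+M(x-b)$, where $b$ attains the minimum.

Let $H_{k,i}$ be the function $F_k-F_{k-1}$ with the key $v_k$ replaced by $i$. It depends on no keys other than $v_1,\dots,v_{k-1}$.

**Lemma 3.** *For all keys and all $i$, the following hold.*

1. *The minimizer of $F_n$ is $x_*=(\theta_k\mathbf 1_{v_k})_{k\le n}$.*
2. *$\|\nabla H_{k,i}(x)\|\le\kappa\theta\rho^{k-1}$ for every $x$.*
3. *If $k<n$ and $v_k\notin\mathcal S_k(x)$, then $H_{k+1,i}$ vanishes in a neighborhood of $x$.*

*Proof.* (1) Let $b_*=x_*/(1-s^2)\in\mathcal C$. For $k<n$,
$$(1-s^2)(\varphi_n-\varphi_k)(b_*)\ge\theta_k^2\Big(\frac1s-\frac1{1-\omega^2}-(1-s^2)c\Big)=0.$$
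Thus $M(x_*-b_*)=-x_*=\nabla\varphi_n$ belongs to $\partial f_n(b_*)$. So $b_*$ attains the minimum in (16), and $\nabla F_n(x_*)=0$.

(2) For $1\le k<n$, every $b\in\mathcal C$, and every value of $v_{k+1}$,
$$\varphi_{k+1}(b)-\varphi_k(b)\le-c(1-\omega^2)\theta_k^2+\frac\rho s\,\theta_k\,b[k].\tag{17}$$
For $k\ge2$, it follows that $f_k-f_{k-1}$ takes values on $\mathcal C$ in an interval of length $\theta_{k-1}^2/(s(1-s^2))$. For $k=1$, this is immediate from the form of $\varphi_1$.

Let $b$ and $b'$ attain the minima in (16) for $k$ and $k-1$. Adding the two strong convexity inequalities shows that $M\|b-b'\|^2$ is at most that length. Hence
$$\|\nabla F_k(x)-\nabla F_{k-1}(x)\|=M\|b-b'\|\le s^{-3/2}\theta_{k-1}\le\kappa\theta\rho^{k-1}.$$

(3) Let $b$ attain the minimum for $F_k(x)$. Among $\varphi_1,\dots,\varphi_k$, only $\varphi_k$ involves block $k$. The optimality condition therefore gives $b^{(k)}=\Pi_k(x^{(k)}+\tau\mathbf 1_{v_k})$ for some $0\le\tau\le\beta_k/M$. Since $\Pi_k$ is nonexpansive,
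$$b[k]\le\frac{\eta\theta_k}{1-s^2}+\frac{\theta_k}{sM}.$$
By (15) and $\rho/(s^2M)=1/(1+s)$, the right side of (17) is then nonpositive. So $f_{k+1}(b)=f_k(b)$. Because $f_{k+1}\ge f_k$ everywhere, we obtain $F_{k+1}(x)=F_k(x)$. The condition $v_k\notin\mathcal S_k(x)$ is open in $x$, which completes the proof. ∎

#### 3) The local losses

Use $U_n$ users, with weights $w_u$ proportional to $1/u$. These weights are rational, so integer batch sizes realize them. Since $\sum_{u\le U_n}1/u\le Cn$, we have $1/w_u\le Cnu$.

Draw the keys independently and uniformly. For $u\le U_k$, draw independent vectors $\xi_{k,u}$ uniformly from $[0,8n]^{D_k}$, and let $\bar\xi_k$ be their average over $u$. Define the *shares*
$$\sigma_{k,u}=\xi_{k,u}-\bar\xi_k+\mathbf 1_{v_k}/U_k,$$
which sum over $u$ to $\mathbf 1_{v_k}$. Define the truncated losses
$$J_u^{(j)}(g)=\tfrac12\|\Im g\|^2+F_0(x)+\frac1{w_u}\sum_{k\le j:\ u\le U_k}\ \sum_{i=1}^{D_k}\sigma_{k,u,i}\,H_{k,i}(x).\tag{18}$$
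The actual losses are $J_u=J_u^{(n)}$. Their weighted sum telescopes to
$$J(g)=\tfrac12\|\Im g\|^2+F_n(x).$$

We check the assumptions for every outcome of the draws. For $u\le U_k$,
$$\frac1{w_u}\sum_i|\sigma_{k,u,i}|\le CnU_kD_k(8n+1)\le Cn^4U_kQ_k.\tag{19}$$
In both parts, $U_kQ_k\le CKT\rho^{-k}$. Lemma 3(2) and $n\le T+1$ therefore give $\|\nabla J_u-\nabla J\|\le CKT^6\theta$ everywhere. By Young's inequality,
$$\|\nabla J_u\|^2\le\zeta_2\|\nabla J\|^2+\frac{\zeta_2}{\zeta_2-1}(CKT^6\theta)^2.$$
Also $J(0)-J(\bar g)\le\kappa n\theta^2/2$. So Assumptions 1 and 2 hold for $\theta=1/(C_1KT^6)$, with a large enough constant $C_1$.

Each $\nabla H_{k,i}$ is $2\kappa$-Lipschitz. In part (a), (19) thus gives Assumption 4 with $L\le CT^6VZ$.

For $u\le U_k$, let $\mathcal V_{k,u}$ consist of all keys and shares of levels below $k$, together with all shares of level $k$ except $\sigma_{k,u}$.

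**Lemma 4.** *If a set $\mathcal S$ of at most $q$ indices is determined by $\mathcal V_{k,u}$, then $\Pr(v_k\in\mathcal S)\le q/D_k+1/(8n)$.*

*Proof.* Obtain $\xi'$ from $\xi_k$ by subtracting $\mathbf 1_{v_k}$ from $\xi_{k,u}$. For every $u'\ne u$, we have $\sigma_{k,u'}=\xi'_{u'}-\bar\xi'$. So $\mathcal S$ is a function of $\xi'$ and the lower levels.

Given $v_k$ and the lower levels, the laws of $\xi'$ and $\xi_k$ are at total variation distance $1/(8n)$. If $\xi'$ is replaced by $\xi_k$, then $\mathcal S$ becomes independent of $v_k$, and contains it with probability at most $q/D_k$. ∎

#### 4) The execution

Fix the algorithm's random seeds and an upload pattern with $t_n>T$. This does not change the law of the keys and shares. In the *truncated execution*, every evaluation in window $j$ uses $J_u^{(j)}$ in place of $J_u$. The imaginary part of every gradient at $g$ equals $\Im g$. So, in part (a), uploads of imaginary parts carry no information.

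By the minimality of $t_k$ and since $U_k\ge2$, there are distinct users $u_k',u_k''\le U_k$ whose indicators $r^t$ vanish for all $t_{k-1}<t<t_k$. Let $u$ be either of them, and consider the truncated execution just before the uploads of round $t_k$. Three facts hold at this point:

- Earlier windows have used only levels below $k$.
- In window $k$, the loss of any other user is determined by $\mathcal V_{k,u}$.
- User $u$ has sent no information during window $k$.

Consequently, everything computed so far by the server, or by a user other than $u$, is determined by $\mathcal V_{k,u}$.

For $k<n$, let $\mathcal A_k$ be the following event in the truncated execution: in some round $t\le\min\{t_k,T\}$, a user $u\le U_{k+1}$ evaluates a point whose real part $x$ satisfies $v_k\in\mathcal S_k(x)$. The points evaluated by users other than $u_k'$ are determined by $\mathcal V_{k,u_k'}$. Those evaluated by $u_k'$ are determined by $\mathcal V_{k,u_k''}$. Two applications of Lemma 4 give
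$$\Pr(\mathcal A_k)\le2\Big(\frac{Q_k}{\eta D_k}+\frac1{8n}\Big)\le\frac1{2n}.$$

Let $\mathcal A_n$ be the event that block $n$ of the real part of the truncated output lies at distance less than $\theta_n/\sqrt2$ from $\theta_n\mathbf 1_{v_n}$. Since $T<t_n$, this output is determined by $\mathcal V_{n,u_n'}$. The points $\theta_n\mathbf 1_i$ are $\sqrt2\,\theta_n$ apart, so at most one of them is that close. Lemma 4 gives $\Pr(\mathcal A_n)\le1/(2n)$.

With probability at least $1/2$, none of $\mathcal A_1,\dots,\mathcal A_n$ occurs. In that case, consider an evaluation by user $u$ in window $j$. The terms omitted from (18) are multiples of $H_{k+1,i}$ with $k\ge j$ and $u\le U_{k+1}$. Since $t_j\le t_k$ and $\mathcal A_k$ fails, Lemma 3(3) shows that they all vanish near the evaluated point. By induction over the evaluations, the true and truncated executions coincide. Strong convexity and Lemma 3(1) then give $J(\hat g_T)-J(\bar g)\ge\theta_n^2/4$.

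Averaging over the seeds and uploads, and using Lemma 2 and (15), we obtain
$$\mathbb E[J(\hat g_T)-J(\bar g)]\ge\frac34\cdot\frac12\cdot\frac{\theta_n^2}4\ge\frac3{64}\,\theta^2e^{-2n\ell}.$$
Some fixed outcome of the keys and shares attains at least this average. Substituting $\theta=1/(C_1KT^6)$ and the bound on $n$ from Lemma 2 proves both parts. ∎

## References

[1] H. Yu, Y. Liu, and M. Chen, "Complex-valued neural network based federated learning for multi-user indoor positioning performance optimization," arXiv:2403.00665, 2024.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, 2021.

[3] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, vol. 60, no. 2, 2018.

[4] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability: Minimax rates," arXiv:2305.19971, 2023.

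[5] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[6] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," arXiv:2503.20117, 2025.

[7] L. Condat, I. Agarský, G. Malinovsky, and P. Richtárik, "TAMUNA: Doubly accelerated distributed optimization under partial participation," arXiv:2302.09832, 2023.

[8] S. Dai and M. Yan, "Federated optimization under averaged strong convexity assumption," arXiv:2611.39302, 2026.

[9] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[10] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, 2012.

[11] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. NIPS*, 2011.

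[12] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018.

[13] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

[14] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.

[15] A. d'Aspremont, D. Scieur, and A. Taylor, "Acceleration methods," arXiv:2101.09545, 2021.

[16] O. Gannot, "A frequency-domain analysis of inexact gradient methods," *Math. Program.*, vol. 194, 2022.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[19] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.
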